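\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}

\title{Identifying Latent Topics from Short Action Sequences with Person-Specific Markovian Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent topic model for process data, examinees share a matrix linking $K$ topics to $V$ event types, while each examinee moves among the topics by a personal Markov chain. We ask how many actions per examinee identify this matrix when the population distribution of the chains is unspecified. For $K\ge3$ linearly independent topics with positive entries, the answer for generic populations is exactly five. For linearly independent topics, twelve actions suffice whenever a positive fraction of examinees have positive initial and transition probabilities and a transition matrix with no zero principal minor; five suffice if $K=2$. When $K>V$, for almost every topic matrix and generic populations, the number lies between $K-V+4$ and a constant multiple of $(K-V+1)\lceil\log_VK\rceil$. By contrast, $O(\log_VK)$ actions are known to suffice generically when all examinees share one chain. Finally, for linearly independent topics, positive initial probabilities and transition matrices having a density given the frailty, we construct root-$m$ consistent estimators of the topics and relative response speeds from $m$ examinees observed for any fixed duration.
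\end{abstract}

\section{Introduction}

Process data from computer-based assessments typically consist of many examinees and few actions per examinee. Xu, Fang and Ying (2020) modeled such data with latent topics. Each action is drawn from one row of a common topic matrix $B$, and the sequence of rows follows a Markov chain whose transition matrix belongs to the examinee. The rows of that personal matrix have Dirichlet distributions, and a gamma frailty governs the response times. Their variational estimator is shown to be consistent when the test duration $\tau$ grows, and asymptotically normal about the truth when the number of examinees grows more slowly than $\tau$. For bounded $\tau$, its limit may differ from the true parameter.

This raises a question about the model itself. A short record says almost nothing about one examinee's transition matrix. Can a large collection of short records determine the topics without help from the Dirichlet assumption? If so, how short can the records be?

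Existing identification results limit the heterogeneity. When everyone shares one chain, three observations identify a hidden Markov model with linearly independent emissions and a nonsingular transition matrix (Allman, Matias and Rhodes, 2009; Gassiat, Cleynen and Robin, 2016). Alexandrovich, Holzmann and Leister (2016) allowed merely distinct emissions, using $2K+1$ observations. Huang, Ge, Kakade and Dahleh (2016) showed that $O(\log_VK)$ observations suffice generically for $K$ states and $V$ symbols; see also Sharan, Kakade, Liang and Valiant (2017). Altman (2007) studied hidden Markov models with parametric random effects, and du Roy de Chaumaray, Marbac and Navarro (2020) proved identifiability for a class of finite mixtures of hidden Markov models. Kasahara and Shimotsu (2009), Hu and Shum (2012) and Higgins and Jochmans (2025) used short panels together with rank or injectivity conditions on the latent variable. A finite record on a finite alphabet cannot meet such conditions when that variable includes a continuously distributed transition matrix. Browning and Carro (2014) considered unrestricted heterogeneity in transition probabilities, but their binary chain is observed directly.

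In this paper, we leave the population distribution of the chains unspecified. We show that the number of actions needed is governed by the linear dependence among the topics. For linearly independent topics it is bounded by an absolute constant, which is five for generic populations and twelve under an explicit nondegeneracy condition. The value five cannot be lowered. When there are more topics than event types, the generic number grows linearly with the excess, up to a factor $\lceil\log_VK\rceil$.

Our starting point is the familiar fact that a mixture of Markov chains is unchanged when excursions from a state are rearranged (Diaconis and Freedman, 1980). We use this symmetry to locate the hidden states. It yields moment equations free of personal parameters, in the spirit of functional differencing (Bonhomme, 2012). The main work is to show that these equations have no false solutions, even after averaging over an unknown population, and that records below a certain length impose no equations beyond the linear span of the topics.

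Section 2 describes the model and the moment equations. Section 3 gives an estimation algorithm. Section 4 states the theoretical results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the appendices.

\section{Latent Topic Analysis with Unrestricted Heterogeneity}

\subsection{Notation and setting}

An examinee produces events $e_1,e_2,\ldots\in\{1,\ldots,V\}$ with latent topics $z_1,z_2,\ldots\in\{1,\ldots,K\}$, where $K,V\ge2$ are known. The topic matrix $B$ is a $K\times V$ stochastic matrix with rows $b_1,\ldots,b_K$. For a vector $u$, let $D_u$ be the diagonal matrix with diagonal $u$, and let $\omega(u)$ be the number of its nonzero entries. We write $\one_k$ for the $k$th unit vector and $\one$ for the vector of ones. A vector or matrix is \emph{positive} if all its entries are. Functions of an event are identified with vectors in $\R^V$.

Let $\cR$ be the row space of $B$. When $B$ has rank $K$, let $\phi_1,\ldots,\phi_K\in\cR$ be the dual basis, so that $B\phi_k=\one_k$.

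\subsection{Model specification}

Each examinee draws an initial distribution $p$ and a transition matrix $\Lambda$ from a population distribution $\mu$. Given $(p,\Lambda)$, the topics form a Markov chain. Given these parameters and the topics, the events are independent, with $e_n\sim b_{z_n}$. The law of the first $N$ topics is
\begin{equation}\label{nu}
\nu(z_1,\ldots,z_N)=\E\big[p_{z_1}\Lambda_{z_1z_2}\cdots\Lambda_{z_{N-1}z_N}\big].
\end{equation}
In the \emph{Dirichlet population} of Xu et al.\ (2020), $p$ equals a fixed $p^0$ and the rows of $\Lambda$ are independent Dirichlet vectors with parameter matrix $R$.

We say that \emph{$N$ actions identify $B$ at $\mu$} if every pair $(B',\mu')$ with $K$ topics and the same law of $(e_1,\ldots,e_N)$ has $B'=B$ up to the order of the rows. No condition is placed on the competing pair $(B',\mu')$.

Identification depends on $\mu$ only through $\nu$. Let $\cC_N$ be the compact convex set of all laws \eqref{nu}. Interior points and Lebesgue measure always refer to its affine hull. A statement holds for \emph{generic populations} if it holds for all $\nu$ outside a closed null subset of $\cC_N$. We call $\mu$ \emph{diffuse} if it gives positive weight to a mixture component in which $p$ is positive and $\Lambda$ has a Lebesgue density on the stochastic matrices. Dirichlet populations with positive $p^0$ are diffuse.

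Time stamps $0=t_0<t_1<\cdots$ will be used only for estimation. In the \emph{timed model}, the examinee also has a frailty $\xi\in(0,\infty)$, which may depend on $(p,\Lambda)$. Given the personal parameters and the topics, the gaps are independent of one another and of the events, and
\[
t_n-t_{n-1}\sim\mathrm{Exponential}\big(\xi e^{g_{z_{n-1}z_n}}\big),\qquad n\ge2 .
\]
The conditional law of $t_1$ depends only on $(\xi,z_1)$ and gives positive mass to every interval $(0,t]$. We observe the actions with $t_n\le\tau$. A constant added to every $g_{kl}$ can be absorbed into $\xi$, so the speed parameters of interest are the differences $g_{kl}-g_{11}$.

\subsection{Moment function}

For $f_1,\ldots,f_N\in\R^V$, define the observable moment
\begin{equation}\label{T}
T(f_1,\ldots,f_N)=\E\prod_{n=1}^Nf_n(e_n)
=\E\big[p^\top D_{Bf_1}\Lambda D_{Bf_2}\cdots\Lambda D_{Bf_N}\one\big].
\end{equation}
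By multilinearity, a tensor may take the place of several consecutive arguments. Put
\[
\Delta(w,f)=w\otimes w\otimes f\otimes w-w\otimes f\otimes w\otimes w .
\]
If $\omega(u)\le1$, then $D_uXD_uYD_u=D_uYD_uXD_u$ for all matrices $X$ and $Y$. Taking $u=Bw$, $X=\Lambda$ and $Y=\Lambda D_{Bf}\Lambda$ gives
\begin{equation}\label{key}
\omega(Bw)\le1\quad\Longrightarrow\quad T(\ldots,\Delta(w,f),\ldots)=0,
\end{equation}
whatever the population, the function $f$ and the surrounding arguments. Thus a function $w$ that responds to only one topic inherits the equality of the probabilities of the paths $kkck$ and $kckk$. We recover $B$ by finding all such functions.

\section{Moment Algorithm}

Suppose that $B$ has rank $K$ and that $m$ independent examinees are observed in the timed model. Let $\kappa=\tau/12$ and
\[
\tilde T(f_1,\ldots,f_{12})=\E\prod_{n=1}^{12}f_n(e_n)\,\mathrm I\{t_n-t_{n-1}\le\kappa\}.
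\]
The product is observed for every examinee, since it is zero when fewer than twelve actions occur by time $\tau$. For a symmetric three-way tensor $S$, define $\Delta(S,f)$ by extending the map $w^{\otimes3}\mapsto\Delta(w,f)$ linearly.

Before seeing the data, draw a tensor $S_0\in(\R^V)^{\otimes3}$ and vectors $\alpha_1,\alpha_2\in\R^V$ with independent standard normal entries. The algorithm has four steps, in which every expectation is replaced by its sample mean.

\begin{enumerate}
\item Arrange $\tilde T$ as a $V\times V^{11}$ matrix whose rows are indexed by the second event. Estimate $\cR$ by the span of its $K$ leading left singular vectors.

\item On the symmetric three-way tensors over this space, form the linear map
\[
\mathcal L:S\longmapsto\big(\tilde T(f_1,\ldots,f_7,\Delta(S,f_8),f_9)\big),
\]
where each $f_j$ ranges over the unit vectors of $\R^V$. Project $S_0$ orthogonally onto the right singular space belonging to the $K$ smallest singular values of $\mathcal L$.

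\item Contract the projected tensor with $\alpha_1$ and with $\alpha_2$, obtaining operators $S_1$ and $S_2$ on the space found in Step 1. The eigenvectors of $S_2^{-1}S_1$, scaled to sum to one, are the rows of $\hat B$.

\item Let $\psi(s,t)=st(\kappa-s)(\kappa-t)$. For $j=1,2$, and with the dual basis taken from $\hat B$, compute
\[
U_j(k,l,c)=\E\Big[\phi_k(e_1)\phi_l(e_2)\phi_c(e_3)\,\partial_j\psi(t_2-t_1,t_3-t_2)\prod_{n=1}^3\mathrm I\{t_n-t_{n-1}\le\kappa\}\Big].
\]
Estimate $g_{kl}-g_{11}$ by $\log\dfrac{U_1(k,l,1)\,U_1(l,1,1)}{U_2(k,l,1)\,U_2(l,1,1)}$.
\end{enumerate}

If a step is undefined, an arbitrary value is returned. Step 2 treats the cubic equations \eqref{key} as linear equations in $w^{\otimes3}$, a device familiar from tensor decomposition (De Lathauwer, 2006). Step 3 is simultaneous diagonalization (Leurgans, Ross and Abel, 1993). Step 4 removes the frailty by comparing two durations of the same person, as in Chamberlain (1985).

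\section{Theoretical Properties}

Theorems \ref{five}--\ref{over} concern the first $N$ events alone, with $N$ fixed. Theorem \ref{est} concerns the timed model. We begin with linearly independent topics.

\begin{theorem}\label{five}
Suppose that $B$ has rank $K$.
\begin{enumerate}
\item[(a)] Five actions identify $B$ for generic populations. They also identify $B$ at the Dirichlet population for Lebesgue almost every $(p^0,R)$.
\item[(b)] If $B$ is positive, there is a diffuse population at which four actions do not identify $B$. If in addition $K\ge3$, four actions fail on a nonempty open subset of $\cC_4$.
\end{enumerate}
\end{theorem}

For three or more positive, linearly independent topics, the generic threshold is therefore exactly five. The exceptional populations in part (a) are not described explicitly. The concern is that the contributions of different examinees to a moment in \eqref{key} might cancel. The next theorem excludes cancellation by using a moment that is the expectation of a weighted square.

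\begin{theorem}\label{twelve}
Suppose that $B$ has rank $K$. Suppose also that, with positive probability under $\mu$, both $p$ and $\Lambda$ are positive and all principal minors of $\Lambda$ are nonzero. Then twelve actions identify $B$ at $\mu$. If $K=2$, five actions do.
\end{theorem}

The condition holds for every diffuse population, and hence for every Dirichlet population with positive $p^0$. It also holds for a mixture of any number of latent classes as soon as one class satisfies it. The other examinees may follow arbitrary chains. By Theorem \ref{five}(b), the value five for $K=2$ is best possible.

We next show that sufficiently short records determine, locally, nothing beyond the linear span of the topics.

\begin{theorem}\label{lower}
Let $B$ be positive and of rank $r\ge2$, with every $r$ rows linearly independent. Let $N\le K-r+3$, and let $\nu$ be an interior point of $\cC_N$, as it is for every diffuse population. Then every stochastic matrix $B'$ that is sufficiently close to $B$ and has the same row space reproduces the law of $(e_1,\ldots,e_N)$ under some population $\mu'$. In particular, $N$ actions do not identify $B$.
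\end{theorem}

With $r=K$, this says that the three observations of the classical theory fail at every diffuse population. When $K>V$, each further topic adds one action to the lower bound. The next result gives a corresponding upper bound.

\begin{theorem}\label{over}
Let $K>V$, $\delta=K-V+1$ and $q=\lceil\log_VK\rceil$. For Lebesgue almost every stochastic $B$, the least number $N^*$ of actions that identifies $B$ for generic populations satisfies
\[
\delta+3\le N^*\le(8q+2)\delta+2 .
\]
\end{theorem}

Thus $N^*$ has exact order $K-V+1$ whenever $K$ is bounded by a fixed power of $V$. For fixed $V$, personal transition matrices raise the generic requirement from order $\log K$ to at least order $K$, although it stays finite. In this regime no function of an event isolates a single topic, so \eqref{key} gives no information. We replace it by the Amitsur--Levitzki identity for $\delta\times\delta$ matrices.

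\begin{theorem}\label{est}
In the timed model, suppose that $B$ has rank $K$, that $p$ is almost surely positive, and that $\Lambda$ has a Lebesgue density conditionally on $\xi$. Fix any $\tau>0$. Let $\eta=(B,(g_{kl}-g_{11})_{k,l})$, and let $\hat\eta$ be the output of the algorithm in Section 3. For almost every choice of $(S_0,\alpha_1,\alpha_2)$, and after matching the topic labels,
\[
\sqrt m\,(\hat\eta-\eta)\rightsquigarrow N(0,\Sigma)\qquad\text{as }m\to\infty,
\]
for some finite covariance matrix $\Sigma$.
\end{theorem}

Theorem \ref{est} covers Dirichlet transitions with a gamma frailty, but the estimator uses neither distribution. A bounded test duration therefore does not force an asymptotic bias.

\section{Examples}

\subsection{Example 1}
Let $K=2$ with distinct topics, let $p^0=(1/2,1/2)$, and let every Dirichlet parameter equal one. The mean transition matrix is singular, and the first two events are independent. Nevertheless, formula \eqref{two} in Appendix B gives, with $u=Bw$,
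\[
T(\phi_1,\Delta(w,\phi_2))=\tfrac12\,u_1^2u_2\int_0^1\!\!\int_0^1(1-x)(x-y)^2\,dx\,dy=\frac{u_1^2u_2}{24}.
\]
This five-action moment vanishes exactly when $w$ responds to at most one topic. Here the heterogeneity is what makes identification possible: if everyone followed the mean chain, the events would be independent and identically distributed.

\subsection{Example 2}
Xu et al.\ (2020) fitted four topics to the Climate Control item of PISA 2012. For four positive, linearly independent topics and a diffuse population, the first three events cannot determine the topics without a distributional assumption. Twelve events always do, and five do generically. The same numbers apply to eight such topics on a thousand event types. In contrast, ten generic topics on a binary alphabet require at least twelve events even for generic populations.

\section{Conclusion}

Under the stated conditions, latent topics can be identified from records of bounded length without a model for the variation of transition matrices across examinees. For linearly independent topics the required length does not grow with the number of topics. For generic topics that outnumber the event types it grows at least linearly with the excess.

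Some questions are not settled here. For $K\ge3$, the best constant in Theorem \ref{twelve} is only shown to lie between five and twelve. We have not determined whether the factor $q$ in Theorem \ref{over} is needed. The estimator relies on examinees who make twelve quick actions and may have a large variance; we make no claim of efficiency and have not studied it numerically. Finally, we have treated a fixed number of actions and a fixed time limit, but not an examinee's own decision to stop.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexandrovich, G., Holzmann, H., and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. \emph{Biometrika}, 103, 423--434.

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 3099--3132.

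Altman, R. M. (2007). Mixed hidden Markov models. \emph{Journal of the American Statistical Association}, 102, 201--210.

Amitsur, S. A., and Levitzki, J. (1950). Minimal identities for algebras. \emph{Proceedings of the American Mathematical Society}, 1, 449--463.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80, 1337--1385.

Browning, M., and Carro, J. M. (2014). Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics}, 178, 805--823.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}. Cambridge University Press.

De Lathauwer, L. (2006). A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. \emph{SIAM Journal on Matrix Analysis and Applications}, 28, 642--666.

Denny, J. L., and Wright, A. L. (1978). On tests for Markov dependence. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43, 331--338.

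Diaconis, P., and Freedman, D. (1980). De Finetti's theorem for Markov chains. \emph{Annals of Probability}, 8, 115--130.

du Roy de Chaumaray, M., Marbac, M., and Navarro, F. (2020). Mixture of hidden Markov models for accelerometer data. \emph{Annals of Applied Statistics}, 14. arXiv:1906.01547.

Gassiat, E., Cleynen, A., and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \emph{Statistics and Computing}, 26, 61--71.

Higgins, A., and Jochmans, K. (2025). Learning Markov processes with latent variables. \emph{Econometric Theory}, published online.

Hu, Y., and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171, 32--44.

Huang, Q., Ge, R., Kakade, S., and Dahleh, M. (2016). Minimal realization problems for hidden Markov models. \emph{IEEE Transactions on Signal Processing}, 64. arXiv:1411.3698.

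Kasahara, H., and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica}, 77, 135--175.

Klep, I., and \v Spenko, \v S. (2016). Sweeping words and the length of a generic vector subspace of $M_n(F)$. \emph{Journal of Combinatorial Theory, Series A}, 143, 56--65.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18, 95--138.

Lempel, A. (1971). $m$-ary closed sequences. \emph{Journal of Combinatorial Theory, Series A}, 10, 253--258.

Leurgans, S. E., Ross, R. T., and Abel, R. B. (1993). A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications}, 14, 1064--1083.

Palma, A. (2006). On completeness of random transition count for Markov chains. \emph{Journal of Applied Analysis}, 12.

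Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2017). Learning overcomplete HMMs. \emph{Advances in Neural Information Processing Systems}, 30. arXiv:1711.02309.

Xu, H., Fang, G., and Ying, Z. (2020). A latent topic model with Markov transition for process data. \emph{British Journal of Mathematical and Statistical Psychology}, 73. arXiv:1911.01583.

\endgroup

\appendix

\section{Preliminary Lemmas}

Call two topic paths of length $N$ \emph{equivalent} if they have the same first topic and the same transition counts. Let $\cM_N$ be the linear space of real arrays that are constant on equivalence classes. A \emph{chain law} is a law \eqref{nu} with nonrandom $(p,\Lambda)$. For any array $\nu$, write
\[
\nu[u_1,\ldots,u_N]=\sum_z\nu(z)\prod_nu_n(z_n),
\]
so that $T(f_1,\ldots,f_N)=\nu[Bf_1,\ldots,Bf_N]$.

We use the following consequence of the Perron--Frobenius theorem. If $A$ is positive, with Perron root $\rho$ and positive right eigenvector $h$, then
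\begin{equation}\label{perron}
\rho^{-1}D_h^{-1}AD_h\ \text{ is stochastic.}
\end{equation}
The first assertion below expresses the completeness of transition counts. Results of this kind are known (Denny and Wright, 1978; Palma, 2006), and we include a proof.

\begin{lemma}\label{span}
The chain laws span $\cM_N$. Hence the affine hull of $\cC_N$ consists of the arrays in $\cM_N$ with sum one. A diffuse population gives an interior point of $\cC_N$.
\end{lemma}

\begin{proof}
Chain laws lie in $\cM_N$. Let $\ell$ be an array orthogonal to all of them. Fix a topic $s$, and let $P_j(A)=\sum_z\ell(z)\prod_nA_{z_nz_{n+1}}$, summed over the paths from $s$ to $j$. By \eqref{perron}, $P(A)^\top h=0$ for every positive $A$. The columns of $\operatorname{adj}(\rho I-A)$ are multiples of $h$. Each entry of $P(A)^\top\operatorname{adj}(tI-A)$ therefore shares a root in $t$ with $\det(tI-A)$ for all positive $A$, and their resultant vanishes identically.

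The characteristic polynomial of a matrix of indeterminates is irreducible over the field of rational functions in its entries. It has degree $K$, while the entries above have smaller degree in $t$. Those entries are therefore zero, and their coefficients of $t^{K-1}$ give $P\equiv0$. This says that $\ell$ sums to zero on every equivalence class, so $\ell\perp\cM_N$.

Now let $\mu$ be diffuse, and suppose that a linear functional is nonnegative on $\cC_N$ and zero at $\nu$. On chain laws it has the form $\sum_kp_k\ell_k(\Lambda)$, with nonnegative polynomials $\ell_k$. Each $\ell_k$ vanishes on a set of stochastic matrices of positive measure, and hence on all of them. The functional thus vanishes on $\cC_N$, so no proper supporting hyperplane passes through $\nu$.
\end{proof}

\begin{lemma}\label{short}
Distinct paths of length three are never equivalent. For length four, the only classes with more than one member are $\{aaca,acaa\}$ with $a\ne c$.
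\end{lemma}

\begin{proof}
Equivalent paths have the same first topic, last topic and multiset of topics. This settles length three, and for length four it leaves only the pairs $abcd$, $acbd$ with $b\ne c$. Matching the transition $bc$ requires $a=b$ or $c=d$. Matching $cb$ requires $a=c$ or $b=d$. Hence $a=b=d$ or $a=c=d$.
\end{proof}

\begin{lemma}\label{crit}
Let $B$ have rank $K$, and let $\Pr(z_1=k)>0$ for all $k$. Suppose that $(B',\mu')$ gives the same law of $e_1$, and that $\omega(B'w)\le1$ implies $\omega(Bw)\le1$. Then $B'$ is a row permutation of $B$.
\end{lemma}

\begin{proof}
If $B'w=0$, then $\omega(Bw)\le1$ and $\sum_k\Pr(z_1=k)(Bw)_k=\E w(e_1)=0$, so $Bw=0$. Hence $B=CB'$ for a $K\times K$ matrix $C$, and both $C$ and $B'$ have rank $K$. Choosing $w$ with $B'w=\one_k$ shows that each column of $C$ has one nonzero entry. Since $C\one=\one$, it is a permutation matrix.
\end{proof}

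\section{Proofs of Theorems \ref{five} and \ref{twelve}}

Write $u=Bw$ and $M=\Lambda D_u\Lambda$. In \eqref{T}, the block $\Delta(w,\phi_c)$ contributes the matrix $H_c$ with entries
\begin{equation}\label{H}
(H_c)_{ad}=u_a\,(M_{ac}\Lambda_{cd}-\Lambda_{ac}M_{cd})\,u_d .
\end{equation}

\begin{proof}[Proof of Theorem \ref{five}(a)]
Consider the cubic forms
\[
F_{xc}(u)=T(\phi_x,\Delta(w,\phi_c))=\E\big[p_x(\Lambda H_c\one)_x\big],
\]
whose coefficients are linear in $\nu$. They vanish at the unit vectors by \eqref{key}, so they contain no pure cubes. Let $\mathcal H$ be the span of the monomials of degree $K+1$ in $u$ that are not pure powers. The products of the $F_{xc}$ with monomials of degree $K-2$ lie in $\mathcal H$. Call $\nu$ \emph{good} if these products span $\mathcal H$.

For good $\nu$, a common zero of the $F_{xc}$ satisfies $u_a^Ku_c=0$ for all $a\ne c$, so $\omega(u)\le1$. Suppose that $(B',\mu')$ gives the same five-action law and that $\omega(B'w)\le1$. Applying \eqref{key} to this competing model shows that $Bw$ is a common zero. Lemma \ref{crit} therefore identifies $B$ at every good $\nu$ with a positive first marginal.

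To find a good $\nu$, take the chain with uniform $p$ and $\Lambda=(1-K\epsilon)I+\epsilon\one\one^\top$. For small $\epsilon>0$ this matrix is invertible, so the $F_{xc}$ span the same space as the cubics $(H_c\one)_a$. For $a\ne c$,
\[
(H_c\one)_a=u_a\{M_{ac}(\Lambda u)_c-\Lambda_{ac}(Mu)_c\}
=\epsilon\,u_a\{(u_a+u_c)u_c-u_c^2\}+O(\epsilon^2).
\]
Thus $(H_c\one)_a/\epsilon\to u_a^2u_c$ coefficientwise. Every monomial in $\mathcal H$ is divisible by some $u_a^2u_c$ with $a\ne c$. Since spanning is an open condition, the chain is good for small $\epsilon$.

Some maximal minor of the coefficient matrix of the products is therefore a polynomial in $\nu$ that is nonzero at this chain. Off its zero set, $\nu$ is good, which proves the generic statement. For Dirichlet populations the minor is a rational function of $(p^0,R)$. It is not identically zero, because the population with uniform $p^0$ and $R=t\Lambda$ converges to our chain as $t\to\infty$. It is therefore nonzero almost everywhere.
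\end{proof}

\begin{proof}[Proof of Theorem \ref{five}(b)]
For $\nu\in\cM_4$, put
\[
F^\nu_c(u)=\nu[u,u,\one_c,u]-\nu[u,\one_c,u,u].
\]
These cubics vanish at the unit vectors and satisfy $\sum_cu_cF_c^\nu(u)=0$.

Suppose that $\nu$ has sum one and that $u$ is a common zero near $\one_1$, with $u_1=1$ and $u\ne\one_1$. Let $W$ have columns $W_1=u$ and $W_k=(1-u_k)\one_k$ for $k\ge2$. Then $W\one=\one$. Define
\[
B'=W^{-1}B,\qquad \nu'(a,b,c,d)=\nu[W_a,W_b,W_c,W_d].
\]
Every column of $W$ is a common zero of the $F_c^\nu$, so $\nu'(a,a,c,a)=\nu'(a,c,a,a)$. By Lemma \ref{short}, $\nu'\in\cM_4$. It has sum one, and $(B',\nu')$ gives the same moments as $(B,\nu)$.

Let $\nu_0$ be an interior point of $\cC_4$. By continuity and Lemma \ref{span}, there is a radius $\gamma>0$ with the following property. If $\|\nu-\nu_0\|<\gamma$ and $\|u-\one_1\|<\gamma$, then $\nu,\nu'\in\cC_4$, the matrix $B'$ is stochastic, and $W$ is not a permutation matrix. As $B$ has rank $K$, identification then fails at $\nu$.

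Choose $\nu_0$ as follows. Draw $\Lambda$ uniformly, start the chain in its stationary distribution, and replace it by its time reversal with probability $1/2$. This population is diffuse. Its law is invariant under reversal, so $F_c^{\nu_0}\equiv0$ for all $c$. Every $u$ is a common zero, and the first claim follows.

Now let $K\ge3$. Define an antisymmetric matrix $J$ by $J_{12}=\epsilon^2$, $J_{13}=-\epsilon^2$, $J_{23}=1$ and $J_{1c}=1$ for $c>3$, with the other entries above the diagonal equal to zero. Let
\[
\nu_1=\sum_{a<c}J_{ac}\,(\one_{aacc}-\one_{aaaa}),
\]
where $\one_z$ is the indicator array of the path $z$. This array has sum zero and lies in $\cM_4$ by Lemma \ref{short}. Direct substitution gives $F_c^{\nu_0+t\nu_1}(u)=t\,u_c\sum_aJ_{ac}u_a^2$. With $u_1=1$ and $t\ne0$, the equations for $c\ge2$ are
\[
u_2(\epsilon^2-u_3^2)=0,\qquad u_3(u_2^2-\epsilon^2)=0,\qquad u_c=0\quad(c>3).
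\]
They have the solution $u=(1,\epsilon,\epsilon,0,\ldots,0)$, at which their Jacobian is nonsingular.

Fix $\epsilon,t>0$ so small that this solution and $\nu_0+t\nu_1$ lie within the radius $\gamma$. By the implicit function theorem, the equations $F_c^\nu=0$, $c\ge2$, have a nearby solution for every $\nu$ near $\nu_0+t\nu_1$. The equation for $c=1$ follows from $\sum_cu_cF_c^\nu=0$. Identification fails throughout this neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twelve}]
Let $(B',\mu')$ give the same twelve-action law, and let $\omega(B'w)\le1$. Apply \eqref{key} to the competing model and \eqref{T} to the true one. For all topics $x,c,y$,
\begin{equation}\label{sos}
0=T\big(\phi_x,\Delta(w,\phi_c),\phi_y,\phi_x,\Delta(w,\phi_c),\phi_y\big)
=\E\Big[p_x\Lambda_{yx}\big\{(\Lambda H_c\Lambda)_{xy}\big\}^2\Big].
\end{equation}
Each integrand is nonnegative and so vanishes almost surely. By assumption, there is then a positive $\Lambda$ with nonzero principal minors for which $\Lambda H_c\Lambda=0$, and hence $H_c=0$, for every $c$.

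Let $\mathcal I$ be the support of $u=Bw$. By \eqref{H},
\[
M_{ac}/\Lambda_{ac}=M_{cd}/\Lambda_{cd}\qquad\text{for all }a,c,d\in\mathcal I .
\]
Applying this twice shows that all these ratios have a common value $\theta$. Write $\Lambda_0$ and $D_0$ for the $\mathcal I\times\mathcal I$ blocks of $\Lambda$ and $D_u$. Then $\Lambda_0D_0\Lambda_0=\theta\Lambda_0$, and so $D_0\Lambda_0=\theta I$. Every entry of $D_0\Lambda_0$ is nonzero, which forces $|\mathcal I|\le1$. Lemma \ref{crit} completes the argument.

If $K=2$, expanding \eqref{H} gives
\[
H_2=u_1^2u_2\,\det\Lambda\begin{pmatrix}0&\Lambda_{12}\\-\Lambda_{21}&0\end{pmatrix}.
\]
Since $\det\Lambda=\Lambda_{11}-\Lambda_{21}$, it follows that
\begin{equation}\label{two}
T(\phi_1,\Delta(w,\phi_2))=u_1^2u_2\;\E\big[p_1\Lambda_{12}(\det\Lambda)^2\big].
\end{equation}
The expectation is positive. This five-action moment thus vanishes only if $\omega(u)\le1$, and Lemma \ref{crit} applies again.
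\end{proof}

\section{Proofs of Theorems \ref{lower} and \ref{over}}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\delta=K-r+1$. Let $\Phi_B:\cM_N\to\cR^{\otimes N}$ be the map $\nu\mapsto\sum_z\nu(z)\,b_{z_1}\otimes\cdots\otimes b_{z_N}$, which sends the law of the topics to the law of the events. We show that it is onto. By marginalization and Lemma \ref{span}, it is enough to treat $N=\delta+2$.

Suppose that a nonzero $\theta\in\cR^{\otimes N}$ is orthogonal to the image. Then $\ell=B^{\otimes N}\theta$ is a nonzero array orthogonal to $\cM_N$. In particular, $\ell(z)=0$ whenever $z$ is alone in its equivalence class.

If all coordinates but one are fixed, $\ell$ becomes a vector in the column space of $B$. A nonzero vector in that space has at most $r-1$ zeros, and so at least $\delta$ nonzero entries. We can therefore build a path with $\ell(z)\ne0$ one coordinate at a time, in any order, while avoiding any $\delta-1$ prescribed topics at each step. Indeed, if the restriction of $\ell$ to the choices already made is nonzero, at least $\delta$ values of the next coordinate keep it nonzero.

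For $\delta=1$, any path with $\ell(z)\ne0$ contradicts Lemma \ref{short}. For $\delta\ge2$, make the choices in three stages:
\begin{enumerate}
\item choose the $\delta$ topics $z_1,z_3,\ldots,z_{N-2},z_N$ to be distinct;
\item choose $z_{N-1}\notin\{z_1,z_3,\ldots,z_{N-2}\}$;
\item choose $z_2\notin\{z_3,\ldots,z_{N-1}\}$.
\end{enumerate}
Then $z_1,\ldots,z_{N-1}$ are distinct, except that $z_2$ may equal $z_1$, and $z_N\ne z_1$. Each topic other than $z_1$ has at most one outgoing transition. No transition enters $z_1$ from another topic, so a loop at $z_1$ must be taken first. The path is thus alone in its class, a contradiction.

Hence $\Phi_B$ is onto. So is $\Phi_{B'}$ for nearby $B'$ with row space $\cR$, and its pseudoinverse is continuous in $B'$. Set
\[
\nu'=\nu+\Phi_{B'}^{+}(\Phi_B\nu-\Phi_{B'}\nu)\in\cM_N .
\]
Then $\Phi_{B'}\nu'=\Phi_B\nu$. This also shows that $\nu'$ has sum one, because $B'$ is stochastic. As $B'\to B$ we have $\nu'\to\nu$, so $\nu'\in\cC_N$ for $B'$ close to $B$, by Lemma \ref{span}. There is a continuum of such $B'$, obtained for example by moving $b_1$ slightly toward $b_2$.
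\end{proof}

The proof of Theorem \ref{over} uses three classical results.
\begin{itemize}
\item \emph{Amitsur and Levitzki (1950).} The standard polynomial
\[
\mathrm{St}(Y_1,\ldots,Y_{2s})=\sum_\sigma\operatorname{sgn}(\sigma)\,Y_{\sigma(1)}\cdots Y_{\sigma(2s)}
\]
vanishes on square matrices of order at most $s$.
\item \emph{Kruskal's (1977) permutation lemma.} Let $B$ and $B'$ be $K\times V$ matrices, with every two rows of $B$ linearly independent. Suppose that $\omega(Bw)\le\omega(B'w)$ whenever $\omega(B'w)\le K-\operatorname{rank}(B')+1$. Then their rows agree up to order and scale.
\item \emph{Lempel (1971).} If $K\le V^q$, there is a cyclic sequence of length $K$ on $V$ symbols whose $K$ windows of length $q$ are distinct.
\end{itemize}

Put $L=4q$. For a $K\times K$ matrix $A$, define a linear map on $(\R^V)^{\otimes L}$ by
\[
O_{B,A}(f_1\otimes\cdots\otimes f_L)=D_{Bf_1}AD_{Bf_2}\cdots AD_{Bf_L}.
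\]
Klep and \v Spenko (2016) proved that words of logarithmic length in unrestricted generic matrices span the matrix algebra. We need a version for these structured products. Cyclic chains were used as witnesses for related rank conditions by Huang et al.\ (2016) and Sharan et al.\ (2017).

\begin{lemma}\label{sweep}
There is a positive invertible $A$ such that, for almost every stochastic $B$, the image of $O_{B,A}$ consists of all $K\times K$ matrices.
\end{lemma}

\begin{proof}
Surjectivity follows from the nonvanishing of a minor that is polynomial in $B$, so one example suffices. Index the topics modulo $K$. Let $(\beta_k)$ be a Lempel sequence, and let topic $k$ always emit $\beta_k$. Let $A_{kl}=\mathrm I\{l=k+1\}+\epsilon$, and call a transition $k\to l$ a \emph{jump} if $l\ne k+1$.

Given $k$ and $l$, consider the path
\[
z^*=(k,k+1,\ldots,k+2q-1,\ l-2q+1,\ldots,l).
\]
It has $j^*\in\{0,1\}$ jumps. Let $X$ be the indicator tensor of the string it emits. The entry $(a,b)$ of $O_{B,A}(X)$ is a sum over the paths from $a$ to $b$ that emit this string. A path with $j$ jumps contributes $\epsilon^j(1+\epsilon)^{L-1-j}$.

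Divide such a path into four blocks of length $q$. A block without an internal jump must agree with $z^*$, because the windows are distinct. A path without jumps therefore equals $z^*$. Now let $j^*=1$, and consider a path with one jump. That jump cannot lie inside the first or last block: the two middle blocks would then agree with $z^*$ and supply a second jump. Such a path therefore runs from $k$ to $l$.

It follows that $\epsilon^{-j^*}O_{B,A}(X)$ tends to a positive multiple of $\one_k\one_l^\top$ as $\epsilon\to0$. For small $\epsilon$, these $K^2$ matrices are linearly independent and $A$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{over}]
Almost every $B$ is positive, has every $V$ rows linearly independent, and satisfies Lemma \ref{sweep}. Fix such a $B$. The lower bound is Theorem \ref{lower} with $r=V$.

For $s\in\{\delta-1,\delta\}$, vectors $f,w\in\R^V$ and tensors $X_1,\ldots,X_{2s}\in(\R^V)^{\otimes L}$, put
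\[
\Theta_s=\sum_\sigma\operatorname{sgn}(\sigma)\,f\otimes w\otimes X_{\sigma(1)}\otimes w\otimes\cdots\otimes X_{\sigma(2s)}\otimes w .
\]
This tensor involves $N_s=2s(L+1)+2$ actions. Let $N=N_\delta=(8q+2)\delta+2$.

\emph{Step 1: identities.} Under any model $(B',\mu')$, with $u=B'w$,
\begin{equation}\label{AL}
T(\Theta_s)=\E\big[p^\top D_{B'f}\,\Lambda\,\mathrm{St}(Y_1,\ldots,Y_{2s})\,u\big],
\qquad Y_j=D_u\Lambda\,O_{B',\Lambda}(X_j)\,\Lambda .
\end{equation}
The rows of $Y_j$ vanish off the support of $u$, so only the blocks indexed by that support enter \eqref{AL}. By the Amitsur--Levitzki theorem, $\omega(B'w)\le s$ implies $T(\Theta_s)=0$ for all $f$ and $X_j$.

\emph{Step 2: a false solution imposes $V$ conditions.} Return to the true matrix $B$. Fix $w$ such that $u=Bw$ has $\omega(u)>s$, and choose distinct topics $i_0,\ldots,i_s$ in the support of $u$. Write $E_{ab}=\one_{i_a}\one_{i_b}^\top$. By Lemma \ref{sweep}, we can choose the $X_j$ so that the $2s$ matrices $D_uA\,O_{B,A}(X_j)A$ are
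\[
E_{00},\ E_{01},\ E_{11},\ E_{12},\ \ldots,\ E_{s-1,s-1},\ E_{s-1,s}.
\]
Only the displayed order has a nonzero product, so their standard polynomial is $E_{0s}$.

Regard $T(\Theta_s)$ as a linear functional of $\nu\in\cM_{N_s}$. The array $z\mapsto\mathrm I\{z_1=x\}\prod_nA_{z_nz_{n+1}}$ belongs to $\cM_{N_s}$, and the value of the functional there is $(Bf)_xA_{xi_0}u_{i_s}$. Since $B$ has rank $V$, varying $f$ gives $V$ linearly independent functionals. By Lemma \ref{span}, marginalization maps $\cM_N$ onto $\cM_{N_s}$. The arrays in $\cM_N$ at which all moments $T(\Theta_s)$ with this $w$ vanish therefore form a subspace of codimension at least $V$.

\emph{Step 3: generic populations have no false solution.} Take the union of these subspaces over both values of $s$ and all unit vectors $w$ with $\omega(Bw)>s$. It is a semialgebraic cone of dimension at most
\[
(V-1)+(\dim\cM_N-V)<\dim\cM_N .
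\]
Its closure is a cone of the same dimension, and so meets $\cC_N$ in a closed null set.

\emph{Step 4: identification.} Take $\nu$ outside this set, and let $(B',\mu')$ give the same law of $N$ actions. By Steps 1--3, $\omega(B'w)\le s$ implies $\omega(Bw)\le s$ for $s=\delta-1,\delta$. Every nonzero $w$ has $\omega(Bw)\ge\delta$. The case $s=\delta-1$ therefore gives $\omega(B'w)\ge\delta$ for all $w\ne0$, and in particular $B'$ has rank $V$. The case $s=\delta$ now verifies the hypothesis of Kruskal's lemma. The scale factors equal one because both matrices are stochastic.
\end{proof}

\section{Proof of Theorem \ref{est}}

Conditioning on the personal parameters shows that $\tilde T$ has the form \eqref{T}, with $(p,\Lambda)$ replaced by
\[
\tilde p_k=p_k\Pr(t_1\le\kappa\mid\xi,z_1=k),\qquad
A_{kl}=\Lambda_{kl}C_{kl},\qquad C_{kl}=1-\exp(-\kappa\xi e^{g_{kl}}).
\]
Both $\tilde p$ and $A$ are almost surely positive. The proof of \eqref{key} did not use row sums, so \eqref{key} holds for $\tilde T$.

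We need one observation. Let $Q$ be a nonzero polynomial that changes only by a positive factor under $A\mapsto\rho D_hAD_h^{-1}$, for positive $\rho$ and $h$. Then
\begin{equation}\label{as}
Q(A)\ne0\quad\text{almost surely.}
\end{equation}
To see this, fix $\xi$ and take a positive $A'$ with $Q(A')\ne0$. Applying \eqref{perron} to the entrywise quotient $A'/C$ gives a stochastic $\Lambda$ with $Q(\Lambda\circ C)\ne0$, where $\circ$ is the entrywise product. So $\Lambda\mapsto Q(\Lambda\circ C)$ is a nonzero polynomial on the stochastic matrices, and the density assumption gives \eqref{as}. In particular, $A$ is almost surely invertible.

We now show that the algorithm returns $\eta$ when given exact expectations.

\emph{Step 1.} For $f\in\R^V$ and $u=Bf$,
\[
\tilde T(\phi_x,f,\phi_y,\phi_x,f,\phi_y,\one,\ldots,\one)
=\E\Big[\tilde p_xA_{yx}\{(AD_uA)_{xy}\}^2(A^6\one)_y\Big].
\]
If $u\ne0$, this is positive for some $x,y$. If $u=0$, every moment containing $f$ is zero. The left kernel of the matrix in Step 1 is therefore $\ker B$, and its column space is $\cR$.

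\emph{Step 2.} By \eqref{key}, the kernel of $\mathcal L$ contains each $\phi_k^{\otimes3}$. Conversely, let $S=\sum S_{abd}\,\phi_a\otimes\phi_b\otimes\phi_d$ be a symmetric tensor in the kernel. The block $\Delta(S,\phi_c)$ contributes the matrix
\[
(H_c)_{ad}=\sum_bS_{abd}\,(A_{ab}A_{bc}A_{cd}-A_{ac}A_{cb}A_{bd}).
\]
By linearity, we may use $\phi_x\otimes\Delta(S,\phi_c)\otimes\phi_y\otimes\phi_x$ as the first seven arguments in $\mathcal L(S)$, with $f_8=\phi_c$ and $f_9=\phi_y$. As in \eqref{sos}, this gives $\E[\tilde p_xA_{yx}\{(AH_cA)_{xy}\}^2]=0$. Hence $H_c=0$ almost surely. By \eqref{as}, each $(H_c)_{ad}$ is the zero polynomial.

Given $a\ne d$ and any $b$, choose $c\ne b$. By Lemma \ref{short}, the monomial $A_{ab}A_{bc}A_{cd}$ occurs only once in $(H_c)_{ad}$, so $S_{abd}=0$. By symmetry, only the entries $S_{kkk}$ can be nonzero. The kernel is therefore exactly the span of the $\phi_k^{\otimes3}$.

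\emph{Step 3.} For almost every $S_0$, its projection is $\sum_ks_k\phi_k^{\otimes3}$ with all $s_k\ne0$. Then $S_jb_k=s_k(\alpha_j^\top\phi_k)\phi_k$. For almost every $(\alpha_1,\alpha_2)$, the operator $S_2$ is invertible on $\cR$, and the $b_k$ are eigenvectors of $S_2^{-1}S_1$ with distinct eigenvalues $\alpha_1^\top\phi_k/\alpha_2^\top\phi_k$.

\emph{Step 4.} The factors $\phi_k,\phi_l,\phi_c$ select the topic path $(k,l,c)$. Given this path and the personal parameters, the two gaps have a density proportional to $\exp\{-\xi(e^{g_{kl}}s+e^{g_{lc}}t)\}$. The function $\psi$ is positive inside $[0,\kappa]^2$ and zero on its boundary. Integration by parts gives
\[
U_1(k,l,c)=e^{g_{kl}}Z_{klc},\qquad U_2(k,l,c)=e^{g_{lc}}Z_{klc},
\]
where $Z_{klc}$ is the expectation of $\xi\,\psi(t_2-t_1,t_3-t_2)$ on the event that the path is $(k,l,c)$ and the first three gaps are at most $\kappa$. This number is positive, and it is finite because $U_1$ has a bounded integrand. The logarithm in Step 4 thus equals $(g_{kl}-g_{l1})+(g_{l1}-g_{11})=g_{kl}-g_{11}$.

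Finally, at the exact expectations the singular subspaces in Steps 1 and 2 are separated from their complements by positive spectral gaps. The eigenvalues in Step 3 are real and simple, and the arguments of the logarithms are positive. With the topics ordered by eigenvalue, the algorithm is therefore a smooth function of its inputs in a neighborhood of that point. The inputs are finitely many sample means of bounded variables, independent and identically distributed across examinees. The central limit theorem and the delta method complete the proof. \qed

\end{document}
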